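# How Costly Is an Unknown Learning Curve? Optimal Regret for Switching to a Challenger Model

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A firm pays to collect new features, trains a challenger model on them, and must eventually deploy or abandon it. Digalakis, Pérignon, Saurin, and Sentenac (2025) showed that regret $O(T^{2/3}\sqrt{\log T})$ is achievable over $T$ periods against an oracle that knows the learning curve. We determine the best achievable order.

**Methodology/results:** Under their hypotheses, the minimax regret over classes of VC dimension $d$ is $\Theta(d^{1/3}T^{2/3})$. A single sequential rule attains this rate and is polynomially better on easier instances. If a noise condition guarantees learning speed $\alpha\in(1/2,1]$ and the challenger is bounded away from break-even, its regret is $O\big((d\log(T/d))^{\alpha/(1+\alpha)}T^{1/(1+\alpha)}\big)$. The rule knows neither $\alpha$ nor the distance from break-even. We prove matching lower bounds, including logarithms and the dependence on that distance. We also show that every individual class has minimax regret at least of order $d^{1/3}T^{2/3}\log\log d/\log d$, and that lookup tables attain this smaller rate.

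**Managerial implications:** Evaluation need not last $T^{2/3}$ periods. It can end once the data show that further training is not worth the delay and settle whether the challenger breaks even. Forecasting the learning curve from a pilot helps for some model classes, by a worst-case factor of at most $\log d/\log\log d$ in order.

## 1. Introduction

A new data source comes without history. An organization that wants to use it must collect fresh observations and train a *challenger* while its *incumbent* model stays in production. Each additional observation tends to improve the challenger, but it costs money and shortens the period in which the improvement can be used.

Digalakis et al. (2025) model this as a stopping problem in which the organization can switch, discard, or continue. They show that an oracle facing a power-law learning curve with exponent $\alpha$ stops at a time of order $T^{1/(1+\alpha)}$. Their main guarantee for an unknown curve (their Theorem 2) concerns empirical risk minimization (ERM) over a class of finite VC dimension. It gives regret $O(T^{2/3}\sqrt{\log T})$ for rules that stop near time $T^{2/3}$ and then decide reliably.

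That guarantee has no accompanying lower bound, and it does not improve when the challenger learns quickly. We therefore ask: *how much value must be lost by not knowing the learning curve?*

### 1.1 Contributions and Outline

The paper has three contributions. *(i)* We give a rule whose regret is $O(d^{1/3}T^{2/3})$ for every distribution and that adapts to the learning speed and the distance from break-even. Away from break-even, the exponent $2/3$ becomes $1/(1+\alpha)$, which can be as small as $1/2$. No rule covered by the earlier theorem has this property. *(ii)* We prove that these rates are optimal up to constant factors. The oracle also pays for its training data, so ordinary lower bounds for learning do not suffice. We construct instances that look alike for a long time but call for very different oracle stopping times. *(iii)* We find the smallest and the largest order that the minimax regret of a class of VC dimension $d$ can have.

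Section 2 sets up the model. Section 3 states the theorems, and Section 4 presents the algorithms behind their upper bounds. Section 5 concludes. Proofs are in the Electronic Companion (EC).

### 1.2 Related Literature

The model and the oracle are due to Digalakis et al. (2025), whose bound is the best we know of for this problem. We also draw on three other streams.

**Sequential decisions with sampling costs.** Testing with a cost per observation goes back to Wald (1945). Harding and Kandasamy (2025) study best-arm identification with sampling costs and obtain minimax rates up to logarithms. The break-even term in our Theorem 1 corresponds to their two-arm lower bound, and we do not claim its form as new. Our validation boundary follows the idea of Audibert and Bubeck (2009). What differs here is that a model must be learned from a possibly infinite class, and the benchmark must learn too.

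**Fast rates in classification.** Our noise condition is a form of the Bernstein condition (Tsybakov 2004, Bartlett and Mendelson 2006). Massart and Nédélec (2006) establish fixed-sample rates, including a logarithm that is necessary for rich classes. Data-dependent bounds on excess risk are developed by Koltchinskii (2006), and the pairwise comparison we use follows Dasgupta et al. (2007). We use these known tools to decide when to stop.

**Forecasting performance.** Mahmood et al. (2025) use learning-curve forecasts to plan data collection. Estimating attainable performance can take fewer samples than attaining it (Jiao et al. 2017, Kong and Valiant 2018), subject to lower bounds in terms of VC dimension (Blais et al. 2020). Limits of extrapolation are known for species counts (Orlitsky et al. 2016), completely monotone functions (Brown and Grabovsky 2024), and the bias of ridge regression (Wang and Xu 2026). Our forecast uses a classical Chebyshev approximation of monomials, in the form given by Sachdeva and Vishnoi (2014). Our class-by-class lower bound combines the two-prior method for nonsmooth functionals (Cai and Low 2011) with a high-frequency perturbation of the kind used in deconvolution (Fan 1991). These papers do not determine the regret of the switching decision.

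## 2. Problem and Model Formulation

We use the finite-horizon model of Digalakis et al. (2025), with notation that makes the deployed model explicit.

### 2.1 Defining the problem setting

One sample $(X_t,Y_t)$ arrives in each period $t=1,\dots,T$, independently from an unknown distribution $P$. The challenger class $\mathcal F$ consists of $\{-1,1\}$-valued classifiers. It has VC dimension $d\ge1$, contains the incumbent $f_I$, and satisfies the usual measurability conditions. We assume $T\ge d$.

The gain $\ell_f(x,y)=\ell(f(x),y)$ takes values in $\{-1,1\}$. Define
$$g(f)=\mathbb E[\ell_f-\ell_{f_I}],\qquad g^*=\sup_{f\in\mathcal F}g(f),\qquad \varepsilon(f)=g^*-g(f),\qquad D(f,f')=P(\ell_f\ne\ell_{f'}).$$
Then $|g(f)|\le2$, and $g^*$ and $\varepsilon(f)$ lie in $[0,2]$.

Let $\hat g_t$ and $\hat D_t$ be the empirical versions of $g$ and $D$ on the first $t$ samples. The ERM challenger $\hat f_t$ maximizes $\hat g_t$, with a fixed and possibly randomized rule for ties. Its learning curve is $G(t)=\mathbb E\,g(\hat f_t)$.

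### 2.2 Measuring value and regret

Features cost $c\in[0,2]$ per sample, and switching costs $c_s\ge0$. (If $c>2$, discarding at once is optimal.) The *break-even gap* is $\bar c=c+c_s/T$. The terminal values are
$$V_{\rm switch}(t,f)=(T-t)g(f)-\bar cT,\qquad V_{\rm discard}(t)=-ct.$$
An algorithm, possibly randomized, chooses a stopping time $\tau\in\{0,\dots,T\}$. It then discards, or deploys a member of $\mathcal F$ selected using the first $\tau$ samples. We write $V_{\rm ALG}$ for the resulting value.

We use two benchmarks:
$$V_{\rm OR}=\max\Big\{0,\ \max_{1\le t\le T}(T-t)G(t)-\bar cT\Big\},\qquad V^*=T(g^*-\bar c)_+.$$
The first is the ex-ante oracle of Digalakis et al. (2025). The second knows $P$ and needs no training data. The *regret* and the *shortfall* are
$$R(P)=V_{\rm OR}-\mathbb EV_{\rm ALG},\qquad \bar R(P)=V^*-\mathbb EV_{\rm ALG}.$$
We have $R\le\bar R$, and $V_{\rm ALG}\le V^*$ on every sample path.

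**Remark 1.** With $n$ samples per period, the results hold with $nT$ in place of $T$, up to an additive $O(n)$. Postponing an action to the end of a batch costs at most $2n$. Batching cannot raise the oracle's value, and the oracle times used in our lower bounds can be rounded up.

### 2.3 Describing the difficulty of an instance

**Definition 1.** Let $\alpha\in[1/2,1]$, $B\ge1$, and $\Delta\ge0$, and put $\beta=2-1/\alpha$. The set $\mathcal P(\alpha,B,\Delta)$ consists of the distributions for which $|g^*-\bar c|\ge\Delta$ and
$$D(f,f')\le B\max\{\varepsilon(f),\varepsilon(f')\}^{\beta}\quad\text{for all }f,f'\in\mathcal F.\tag{1}$$

With the convention $0^0=1$, the set $\mathcal P(1/2,1,0)$ contains every distribution. For $\alpha>1/2$, condition (1) says that nearly optimal challengers rarely disagree. It implies that $g^*-G(t)$ decays at least as fast as $t^{-\alpha}$, up to a logarithm, so we call $\alpha$ the learning speed. No exact power law is required. For example, if $\ell(u,y)=uy$, the Bayes classifier lies in $\mathcal F$, and $|\mathbb E[Y\mid X]|\ge1/B$, then (1) holds with $\alpha=1$.

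Our rates involve $\lambda=d\log(eT/d)$, which lies in $[d,T]$, and
$$L_\alpha=\begin{cases}d^{1/3}T^{2/3},&\alpha=1/2,\\ \lambda^{\alpha/(1+\alpha)}\,T^{1/(1+\alpha)},&\alpha>1/2,\end{cases}\qquad H(\Delta)=\min\Big\{T^{2/3},\ \frac{\log(e+T\Delta^3)}{\Delta^2}\Big\},$$
with $H(0)=T^{2/3}$. The letters $a$ and $C$ denote positive constants that may change from line to line, and $C_B$ depends only on $B$.

## 3. Theoretical Developments

We first examine rules that stop on the $T^{2/3}$ scale. We then give the optimal regret over all rules, and finally ask how it varies between classes of the same dimension.

### 3.1 What does stopping on the $T^{2/3}$ scale achieve?

**Proposition 1 (Timing and regret).**

1. *Suppose an algorithm stops at $\tau$ with candidate $\hat f_\nu$, where $1\le\nu\le\tau$ may depend on the data. Let $\xi=\max\{V_{\rm switch}(\tau,\hat f_\nu),V_{\rm discard}(\tau)\}-V_{\rm ALG}$ be the loss from its terminal action. For an absolute constant $C$ and every integer $m\ge1$,*
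$$\bar R(P)\le2\,\mathbb E\tau+CT\sqrt{d/m}+2T\,\mathbb P(\nu<m)+\mathbb E\xi.$$
2. *For every algorithm and every $P$ satisfying (1), $R(P)\ge c\,\mathbb E\tau-C_BL_\alpha$.*

The conditions of the earlier theorem require, with probability $1-O(1/T)$, that $\tau\gtrsim T^{2/3}$ and that $\tau$ and $\xi$ be $O(T^{2/3}\sqrt{\log T})$. When a fixed initial fraction of the data is used for training, part 1 recovers that theorem. It also gives regret $O(T^{2/3})$ for one-shot evaluation at time $\lceil T^{2/3}\rceil$, because a holdout set of that order gives $\mathbb E\xi=O(T^{2/3})$.

Part 2 shows the limit of this approach. If $c>0$, every such rule has regret $\Omega(T^{2/3})$ on *every* instance with $\alpha>1/2$. Better rates require earlier stopping.

### 3.2 What is the best achievable regret?

**Theorem 1 (Optimal adaptive regret).**

1. **Upper bound.** *Let $T\ge27d$. Algorithm 1, which does not use $\alpha$, $B$, or $\Delta$, satisfies*
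$$R(P)\le\bar R(P)\le C_B\{L_\alpha+H(\Delta)\}$$
*for every class of VC dimension $d$, every $(\alpha,B,\Delta)$, and every $P\in\mathcal P(\alpha,B,\Delta)$. In particular, $R(P)\le Cd^{1/3}T^{2/3}$ for all $P$, with $C$ absolute.*

2. **Lower bound.** *Let $\ell(u,y)=uy$ and $0<c\le\bar c\le1/2$. There are classes $\mathcal F_d$ of VC dimension $d$, one for each $d\ge1$, with the following property. For each $\alpha\in[1/2,1]$ there are $a,B_0,C_0>0$, depending only on $\alpha$ and $c$, such that every algorithm for $\mathcal F_d$ satisfies*
$$\sup_{P\in\mathcal P(\alpha,B,\Delta)}R(P)\ge a\{L_\alpha+H(\Delta)\}$$
*whenever $B\ge B_0$, $T\ge C_0d$, and $0\le\Delta\le1/2$. This holds even if the algorithm knows $\alpha$, $B$, and $\Delta$.*

The term $L_\alpha$ is the cost of finding out when training is finished. The term $H(\Delta)$ is the cost of finding out whether the result is profitable. For fixed $\Delta>0$, the latter is only $O(\log T)$. The exponent of $T$ in the regret is then $1/(1+\alpha)$, the same exponent that Digalakis et al. (2025) found for the oracle's stopping time. At $\alpha=1$, the optimal regret is of order $\sqrt{dT\log(T/d)}$.

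The lower bound compares two situations. In the first, a nearly optimal challenger is found at once, and the oracle switches early. In the second, one of many pairwise uncorrelated patterns offers a further gain, and the oracle waits to learn it. Detecting that such a pattern exists takes a constant fraction of the time needed to learn it. An algorithm must therefore wait too long in the first situation or stop too early in the second.

### 3.3 Does the VC dimension determine the regret?

For a given class, let $R_T^*(\mathcal F)=\inf_{\rm ALG}\sup_PR(P)$, with the supremum over all distributions. The class of *lookup tables* consists of all classifiers on a feature space with $d$ points, or cells. For this class, ERM takes a majority vote in each cell, and we break ties by independent fair coins.

**Theorem 2 (Extreme rates at a given dimension).** *Let $\ell(u,y)=uy$, and fix $c\in(0,1/2)$ and $c_s\ge0$. There are $a,C>0$, depending only on $c$, such that for every $d\ge3$, every class $\mathcal F$ of VC dimension $d$, and all sufficiently large $T$,*
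$$a\,\frac{\log\log d}{\log d}\,d^{1/3}T^{2/3}\ \le\ R_T^*(\mathcal F)\ \le\ C\,d^{1/3}T^{2/3}.$$
*Up to factors depending only on $c$, lookup tables attain the left side and $\mathcal F_d$ attains the right side.*

In fixed-sample agnostic learning, all classes of dimension $d$ have the same minimax rate. Switching behaves differently. For lookup tables, a pilot much shorter than the worst-case training period predicts the oracle's decision well. Theorem 2 gives the exact order of the saving and shows that no class permits a larger one.

## 4. Algorithm Design

### 4.1 Certified Sequential Evaluation (CSE) Algorithm

The first algorithm trains until the value of any remaining improvement is at most the time already spent. It then tests profitability on fresh data. Put $u_t=6\sqrt{\lambda/t}$ and define the certificate
$$U_t=\max_{f\in\mathcal F}\Big\{\hat g_t(f)-\hat g_t(\hat f_t)+6u_t\sqrt{\hat D_t(f,\hat f_t)}\Big\}+4u_t^2.$$

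**Lemma 1 (Certificate).** *Fix $1\le t\le T$. If $P$ satisfies (1), then with probability at least $1-e^{-3\lambda}$,*
$$\varepsilon(\hat f_t)\le U_t\le C_B\{(\lambda/t)^\alpha+\lambda/t\}.$$

Let $M=\lceil d^{1/3}T^{2/3}\rceil$, and let $K$ be the largest power of two not exceeding $T^{2/3}$.

> **Algorithm 1 (CSE).**
>
> 1. Compute $U_t$ at the epochs $t=d,2d,4d,\dots$ below $M$. Let $\tau_1$ be the first with $TU_t\le t$, or $\tau_1=M$ if there is none. Set $\hat f=\hat f_{\tau_1}$.
> 2. For $k=1,2,4,\dots,K$, let $\hat\mu_k$ be the mean of $\ell_{\hat f}-\ell_{f_I}-\bar c$ over the first $k$ samples after $\tau_1$. Let $\tau_2$ be the first such $k$ with $|\hat\mu_k|\ge b_k:=\sqrt{12\log(K/k)/k}$.
> 3. At time $\tau_1+\tau_2$, switch to $\hat f$ if $\hat\mu_{\tau_2}>0$. Otherwise discard.

Since $b_K=0$, the algorithm stops by time $M+K$, which is at most $T$ when $T\ge27d$. In effect, it lets the data choose the sizes of the training and validation sets.

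**Proposition 2 (Cost of the two phases).** *Let $T\ge27d$, and let $P$ satisfy (1).*

1. $\mathbb E[\tau_1+T\varepsilon(\hat f)]\le C_BL_\alpha$.
2. *Put $\mu=g(\hat f)-\bar c$. Call the decision wrong if it switches when $\mu<0$ or discards when $\mu>0$. Conditionally on step 1, the expectation of $\tau_2+T|\mu|\,\mathbb I\{\text{wrong}\}$ is at most $1+CH(|\mu|)$, with $C$ absolute.*

### 4.2 Pilot Extrapolation (PE) Algorithm

The second algorithm is for lookup tables with $\ell(u,y)=uy$. It relies on the fact that their learning curves are mixtures of geometric sequences.

**Lemma 2 (Learning curves of lookup tables).** *For every $P$, the curve $G$ is nondecreasing, $g^*-G(t)\le2\sqrt{d/t}$, and $\operatorname{Var}g(\hat f_t)\le3/t$. For every even $h\ge2$, there is a positive measure $\nu$ on $[0,1]$ such that*
$$g^*-G((k+1)h)=\int z^k\,\nu(dz),\qquad k=0,1,\dots$$

Let $J=\max\{2,\lfloor\frac14\log d\rfloor\}$. Let $h$ be the smallest even integer that is at least $16M\log J/(cJ^2)$, and put $t_k=(k+1)h$. Write $\mathsf T_j$ for the Chebyshev polynomial of degree $j$, and let $\Sigma_k$ be a sum of $k$ independent fair signs. Define weights $q_{kj}$ by
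$$Q_k(z)=\mathbb E\,\mathsf T_{\min\{|\Sigma_k|,J\}}(z)=\sum_{j=0}^Jq_{kj}z^j.$$

> **Algorithm 2 (PE).**
>
> 1. Collect a pilot of $(J+2)h$ samples. For $j=0,\dots,J$, let $\hat G_j$ be the empirical gap of $\hat f_{t_j}$ on the last $h$ of them.
> 2. For integers $0\le k\le4M/(ch)$, form $\tilde G_k=\sum_jq_{kj}\hat G_j$. Choose $k$ to maximize $(T-t_k)\tilde G_k-\bar cT$.
> 3. If the maximum is nonpositive, discard. Otherwise collect $t_k$ fresh samples, run ERM on them, and switch.

**Proposition 3 (Regret of extrapolation).** *Let $c>0$ and $d\ge3$. There is a constant $C$, depending only on $c$, such that for $T\ge Cd$ and every $P$, Algorithm 2 has $R(P)\le Cd^{1/3}T^{2/3}\log\log d/\log d$.*

## 5. Conclusion

We have determined the order of the regret caused by an unknown learning curve, as a function of the horizon, the dimension, the learning speed, and the distance from break-even.

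*Managerial implications.* Training and validation should have separate stopping criteria. Training should end when little improvement remains possible, and validation should end when the sign of the net gain is clear enough. For a fixed class, an evaluation of length $T^{2/3}$ is needed only when learning is slow, when substantially different challengers are nearly tied, or when the challenger is close to break-even.

*Future research.* Our constants are not optimized, and we have not tested the algorithms on data. The certificate requires an optimization over $\mathcal F$, which may be computationally hard. It remains open which property of a class determines its position between the two rates in Theorem 2.

# Electronic Companion

## EC.1 Supplement for Section 3

We begin with three standard facts. First, $\zeta_t=\sup_f|\hat g_t(f)-g(f)|$ is a reverse submartingale with $(\mathbb E\zeta_t^2)^{1/2}\le C\sqrt{d/t}$ (van der Vaart and Wellner 1996, Lemma 2.4.5 and Theorems 2.6.4 and 2.14.1). Since $\varepsilon(\hat f_t)\le2\zeta_t$, Doob's inequality gives
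$$\mathbb E\sup_{t\ge m}\varepsilon(\hat f_t)\le C\sqrt{d/m}.\tag{EC.1}$$

Second, let $S$ be a sum of $t$ independent $\{-1,0,1\}$-valued variables that equal $\pm1$ with probabilities $p^\pm$, where $p^+>p^-$. Chernoff's bound gives
$$\mathbb P(S\le0)\le\big(1-(\sqrt{p^+}-\sqrt{p^-})^2\big)^t\le\exp\Big\{-\frac{t(p^+-p^-)^2}{2(p^++p^-)}\Big\}.\tag{EC.2}$$
In particular, if $g(f')>g(f)$, then
$$\mathbb P\big(\hat g_t(f)\ge\hat g_t(f')\big)\le\exp\Big\{-\frac{t\,(g(f')-g(f))^2}{8D(f,f')}\Big\}.\tag{EC.3}$$

Third, the oracle may discard at once or switch at any $t\le T$, so
$$V^*-V_{\rm OR}\le2t+T\,\mathbb E\varepsilon(\hat f_t).\tag{EC.4}$$

### EC.1.1 Proofs for Section 3.1

**Proof of Proposition 1.** For any $f$, the better terminal action at time $\tau$ is worth at least $T(g(f)-\bar c)_+-2\tau\ge V^*-T\varepsilon(f)-2\tau$. Take $f=\hat f_\nu$. Using (EC.1) on $\{\nu\ge m\}$ and $\varepsilon\le2$ elsewhere proves part 1.

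For part 2, switching is worth at most $(T-\tau)(g^*-\bar c)-\bar c\tau\le V^*-c\tau$. Discarding is also worth at most $V^*-c\tau$. Thus $\bar R\ge c\,\mathbb E\tau$. Now take $t=\lceil L_\alpha\rceil$ in (EC.4). By (EC.1) if $\alpha=1/2$, and by Lemma 1 otherwise, $V^*-V_{\rm OR}\le C_BL_\alpha$. ∎

### EC.1.2 Proofs for Section 3.2

**Proof of Theorem 1, part 1.** In the notation of Proposition 2,
$$V^*-V_{\rm ALG}\le T\varepsilon(\hat f)+T|\mu|\,\mathbb I\{\text{wrong}\}+2(\tau_1+\tau_2).$$
By that proposition, it suffices to show
$$H(|\mu|)\le4H(\Delta)+2T\varepsilon(\hat f).\tag{EC.5}$$

The function $H$ is nonincreasing. Indeed, with $y=Tx^3$, the derivative of $x^{-2}\log(e+y)$ has the sign of $3y/(e+y)-2\log(e+y)$. This is negative because $y/(e+y)\le\min\{1,\log(e+y)-1\}$.

If $\varepsilon(\hat f)\le\Delta/2$, then $|\mu|\ge\Delta/2$ and $H(|\mu|)\le H(\Delta/2)\le4H(\Delta)$. If $\Delta\le T^{-1/3}$, then $H(\Delta)=T^{2/3}\ge H(|\mu|)$. In the remaining case, $H(|\mu|)\le T^{2/3}\le T\Delta\le2T\varepsilon(\hat f)$. This proves (EC.5). ∎

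For the lower bound we treat the two terms separately.

**Lemma EC.1 (Break-even term).** *Let $\ell(u,y)=uy$, $0<c\le\bar c\le1/2$, and $T^{-1/3}\le x\le c/2$. For every class with $d\ge1$ there are distributions $P_-$ and $P_+$, belonging to $\mathcal P(\alpha,2/c,x)$ for all $\alpha$, such that every algorithm has*
$$R(P_-)+R(P_+)\ge aH(x)-C\log T.$$
*The constants depend only on $c$.*

**Proof.** Concentrate $X$ on a point where some $f\in\mathcal F$ disagrees with $f_I$. Under $P_\pm$, let $\ell_f-\ell_{f_I}$ equal $2$ with probability $\frac12+\frac14(\bar c\pm x)$, and $-2$ otherwise. Then $g^*=\bar c\pm x$. Any two classifiers with $D>0$ include one with excess $g^*\ge c/2$, so (1) holds with $B=2/c$. Bounding relative entropy by the $\chi^2$ divergence gives ${\rm KL}(P_-,P_+)\le2x^2$.

Put $m=\mathbb E_-\tau$. Under $P_-$, switching at $t$ is worth at most $-Tx-ct/2$, so
$$R(P_-)\ge cm/2+Tx\,\mathbb P_-(\text{switch}).$$
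Under $P_+$, (EC.3) and (EC.4) with $t=\lceil8c^{-2}\log T\rceil$ give $V_{\rm OR}\ge Tx-C\log T$. (This is trivial if $t>T$.) Hence
$$R(P_+)\ge Tx\,\mathbb P_+(\text{discard})-C\log T.$$

By Wald's identity, the stopped experiments have relative entropy at most $2mx^2$. The Bretagnolle–Huber inequality, $P(A)+Q(A^c)\ge\frac12e^{-{\rm KL}(P,Q)}$, now yields
$$R(P_-)+R(P_+)\ge\tfrac12cm+\tfrac12Tx\,e^{-2mx^2}-C\log T.$$
Let $y=Tx^3\ge1$. If $m\ge\log(e+y)/(4x^2)$, the first term is at least $cH(x)/8$. Otherwise the second is at least $y/(2x^2\sqrt{e+y})\ge aH(x)$. ∎

**The class $\mathcal F_d$.** The feature space is the disjoint union of a point $x_0$ and one block $\mathbb F_q^d\times\mathbb F_q$ for each $q=2,4,8,\dots$, where $\mathbb F_q$ is the field with $q$ elements. For $w\in\mathbb F_q^d$, let
$$A_{q,w}=\{(z,\langle w,z\rangle):z\in\mathbb F_q^d\}.$$
We identify a classifier with the set on which it equals $+1$. The class consists of $f_I=\emptyset$, $f_\circ=\{x_0\}$, and all $f_{q,w}=\{x_0\}\cup A_{q,w}$.

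The $d$ points $(e_i,0)$ of any block are shattered. A shattered set of $d+1$ points could not contain $x_0$, since only $f_I$ is negative there. It would therefore lie in one $A_{q,w}$. The $z$-coordinate of one of its points is a linear combination of the others, so any classifier containing the others contains that point too. Hence the VC dimension is $d$.

For a uniform point of block $q$, each event $A_{q,w}$ has probability $1/q$. Any two of them intersect with probability $1/q^2$, so they are pairwise independent.

**Lemma EC.2 (Learning term).** *Let $\ell(u,y)=uy$ and $\bar c\le1/2$. There are $a,B_0,C_0>0$, depending only on $\alpha$, such that for $T\ge C_0d$ every algorithm for $\mathcal F_d$ has $R(P)\ge aL_\alpha$ for some $P\in\mathcal P(\alpha,B_0,1/2)$.*

**Proof.** Throughout, $T/d$ is large and implicit constants depend only on $\alpha$.

*Step 1: parameters.* We choose a block $q$ and set
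$$p=\frac1q,\qquad\delta=2\Big(\frac{pd\log q}{T}\Big)^{1/3},\qquad b=\frac\delta p,\qquad m=\frac{T\delta}8,\qquad\kappa=10^{-4}.$$
Then $mb^2p=m\delta^2/p=d\log q$. We need
$$q\ge256,\qquad b\le1/4,\qquad p\asymp\delta^\beta,\qquad m\asymp L_\alpha.\tag{EC.6}$$
For $\alpha=1/2$, take $q=256$.

For $\alpha>1/2$, let $r=\lambda/T$, which is small, and choose $q$ so that $32\le p\,r^{-\beta/(3-\beta)}<64$. Then $q\ge256$, $d\log q\le\lambda$, and $d\log q\asymp\lambda$. Consequently $\delta\asymp r^{1/(3-\beta)}=r^{\alpha/(1+\alpha)}$, which gives the last two relations in (EC.6). Since $\beta/(3-\beta)\le1/2$, we also have $b^3\le8r/p^2\le1/128$.

*Step 2: distributions.* With probability $1/2$, let $(X,Y)=(x_0,1)$. Otherwise let $X$ be uniform on block $q$. We drop the index $q$. On the block, $\mathbb E[Y\mid X]$ equals
$$\eta_\circ=-\kappa b\ \text{ under }P_\circ,\qquad\eta_w=-\kappa b+4b(\mathbb I_{A_w}-p)\ \text{ under }P_w.$$
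Both functions take values in $[-1,1]$. Classifiers from other blocks agree with $f_\circ$ on the support, and $g(f_\circ)=1$ under all these distributions.

Under $P_\circ$, every $f_v$ has gap $1-\kappa\delta$. Under $P_w$, pairwise independence gives
$$g(f_v)=1-\kappa\delta+4(1-p)\delta\,\mathbb I\{v=w\}.$$
Thus $f_w$ is optimal under $P_w$, and each of the $q^d$ classifiers $f_\circ$ and $f_v$, $v\ne w$, has excess in $[3\delta,4\delta]$.

In all cases $\varepsilon(f_I)=g^*\ge1$. So $g^*-\bar c\ge1/2$, and (1) holds for pairs involving $f_I$. Any other pair with $D>0$ has $D\le p$ and includes a classifier with excess at least $\kappa\delta$. By (EC.6), all these distributions lie in $\mathcal P(\alpha,B_0,1/2)$.

*Step 3: the oracle.* By (EC.3), for $t\ge8\log T$, ERM returns $f_I$ with probability at most $1/T$. Hence (EC.4) gives
$$V^*-V_{\rm OR}\le8\kappa m+C\log T\quad\text{under }P_\circ.\tag{EC.7}$$
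Under $P_w$ and for $t\ge2m$, (EC.3) bounds the probability of returning any other suboptimal classifier by $q^de^{-t\delta^2/p}\le q^{-d}\le1/256$. Taking $t=\lceil2m+8\log T\rceil\le T$ gives
$$V^*-V_{\rm OR}\le4m+\frac{4T\delta}{256}+C\log T\le5m+C\log T\quad\text{under }P_w.\tag{EC.8}$$

*Step 4: the first $k=\lfloor m/18\rfloor$ samples carry little information.* Let $\Lambda_w$ be their likelihood ratio for $P_w$ against $P_\circ$. With $\mathbb E_{\rm unif}$ denoting the average over the block,
$$\mathbb E_\circ[\Lambda_v\Lambda_w]=\Big(1+\frac{\mathbb E_{\rm unif}[(\eta_v-\eta_\circ)(\eta_w-\eta_\circ)]}{2(1-\kappa^2b^2)}\Big)^k.$$
This equals $1$ for $v\ne w$. For $v=w$, it is at most $e^{9b^2pk}\le q^{d/2}$. The uniform mixture over $w$ therefore has $\chi^2$ divergence at most $q^{-d/2}\le1/16$ from $P_\circ^{\otimes k}$, and total variation distance at most $1/8$.

Let $E=\{\tau\le k\}$, and let $E_w\subseteq E$ be the event that the algorithm deploys $f_w$ by time $k$. The events $E_w$ are disjoint. Applying Cauchy–Schwarz twice,
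$$q^{-d}\sum_w\mathbb P_w(E_w)\le q^{-3d/4}\sum_w\sqrt{\mathbb P_\circ(E_w)}\le q^{-d/4}\le\tfrac14.$$

*Step 5: conclusion.* Under $P_\circ$, we have $g^*=1$ and $V^*\ge T/2$, so $V^*-V_{\rm ALG}\ge\tau/2$ whichever action is taken. If $\mathbb P_\circ(E)\le3/4$, then $\bar R(P_\circ)\ge m/144$. By (EC.7), $R(P_\circ)\ge m/200-C\log T$.

Otherwise, Step 4 gives a $w$ with $\mathbb P_w(E\setminus E_w)\ge\frac34-\frac18-\frac14\ge\frac14$. On this event, $V^*-V_{\rm ALG}\ge3T\delta=24m$. Thus $\bar R(P_w)\ge6m$, and (EC.8) gives $R(P_w)\ge m-C\log T$.

Since $m\asymp L_\alpha\ge\sqrt T$, the logarithmic terms are absorbed when $C_0$ is large. ∎

**Proof of Theorem 1, part 2.** Lemma EC.2 gives the lower bound $aL_\alpha$. If $\Delta\le c/2$, apply Lemma EC.1 with $x=\max\{\Delta,T^{-1/3}\}$, for which $H(x)=H(\Delta)$. This gives the lower bound $aH(\Delta)-C\log T$. Since $\log T\le CL_\alpha$, a suitable convex combination of the two bounds proves the claim. If $\Delta>c/2$, then $H(\Delta)\le C\log T$, and Lemma EC.2 suffices. ∎

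### EC.1.3 Proofs for Section 3.3

**Proof of Theorem 2.** Theorem 1 gives the right inequality and its sharpness for $\mathcal F_d$. Proposition 3 gives the upper bound for lookup tables. It remains to prove the left inequality.

For $d$ below any threshold depending on $c$, it follows from Lemma EC.1 with $x=T^{-1/3}$. So let $d$ be large and fixed, and let $T\to\infty$. We build two priors that a short experiment cannot distinguish, with switching profitable under only one of them.

*Step 1: two priors.* Let $\psi_0$ be the probability density proportional to $(\sin(\theta/4)/\theta)^4$. It is even and has a finite second moment. Its Fourier transform $\hat\psi_0$ is a multiple of the fourfold convolution of $\mathbb I_{[-1/4,1/4]}$. Hence $\hat\psi_0$ is nonnegative, continuously differentiable, and supported on $[-1,1]$. For $\Omega\ge2$,
$$\psi_1(\theta)=(1-\cos\Omega\theta)\,\psi_0(\theta)$$
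is also an even probability density, and $\psi_1\le2\psi_0$.

With $\Phi$ the standard normal distribution function, define
$$W_j(s)=\int\theta\,\Phi(\theta\sqrt s)\,\psi_j(\theta)\,d\theta-cs,\qquad v_j=\max_{s\ge0}W_j(s).$$
The integral is bounded, and it is of order $\sqrt s$ near zero. So $v_j>0$ is attained at some $s_j>0$, and $s_0$ depends only on $c$.

The identity $\Phi(\theta\sqrt s)-\frac12=\frac1\pi\int_0^\infty\omega^{-1}\sin(\omega\theta)\,e^{-\omega^2/(2s)}d\omega$ and Fubini's theorem give
$$W_j(s)+cs=-\frac1\pi\int_0^\infty\hat\psi_j'(\omega)\,\omega^{-1}e^{-\omega^2/(2s)}\,d\omega.$$
For $\omega>0$, we have $\hat\psi_1(\omega)-\hat\psi_0(\omega)=-\frac12\hat\psi_0(\omega-\Omega)$. Integrating by parts,
$$W_1(s)-W_0(s)=\frac1{2\pi}\int_{\Omega-1}^{\Omega+1}\hat\psi_0(\omega-\Omega)\Big(\frac1{\omega^2}+\frac1s\Big)e^{-\omega^2/(2s)}d\omega\ \ge\ \frac{\psi_0(0)}s\,e^{-2\Omega^2/s}.$$

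Choose
$$\Omega^2=\frac{s_0}4\log\log d,\qquad\sigma=\frac{\Omega^2}{32\log d},\qquad v=\frac{v_0+v_1}2,\qquad\gamma=\frac{v_1-v_0}2.$$
Evaluating the previous bound at $s_0$ gives $\gamma\ge a/\sqrt{\log d}$. Thus $\gamma\ge c\sigma$ for large $d$.

*Step 2: distributions.* Let $k=d-1$, and let $x_0,\dots,x_k$ be shattered. By flipping labels and predictions together, we may assume $f_I=-1$ on these points. Put $\delta=(2k/T)^{1/3}$ and $N=T\delta$, so that $N\delta^2=2k$ and $N\ge d^{1/3}T^{2/3}$.

Give $x_0$ mass $1/2$ and mean label $\bar c-\delta v$, which lies in $(0,1)$ for large $T$. For $1\le i\le k$, give $x_i$ mass $1/(2k)$ and mean label $\delta\theta_i$. Under prior $j$, the $\theta_i$ are drawn independently from $\psi_j$ and clipped to $[-1/\delta,1/\delta]$. Write $\mathbb P_j$ and $\mathbb E_j$ for the joint law of parameters and data.

With $Z(f)=k^{-1}\sum_{i=1}^k\theta_i\,\mathbb I\{f(x_i)=1\}$, direct substitution gives
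$$V_{\rm switch}(sN,f)\le N\big\{(1-s\delta)(Z(f)-v)-\bar cs\big\},\tag{EC.9}$$
with equality when $f(x_0)=1$.

Let $S_i(t)$ be the sum of the labels at $x_i$ among the first $t$ samples, and put $t(s)=\lfloor sN\rfloor$. Define
$$Z_t=\frac1k\sum_{i=1}^k\theta_i\,\mathbb I\{S_i(t)>0\},\qquad Z_\infty=\frac1k\sum_{i=1}^k(\theta_i)_+.$$
Fix $s>0$. Given the unclipped parameters, the central limit theorem shows that the variables $\delta S_i(t(s))$ converge jointly to independent $\mathcal N(s\theta_i,s)$ variables. By dominated convergence,
$$\mathbb E_jZ_{t(s)}\to W_j(s)+cs,\qquad\limsup_{T\to\infty}\operatorname{Var}_jZ_{t(s)}\le C/k.\tag{EC.10}$$
Both statements are trivial at $s=0$, and the variance bound also holds for $Z_\infty$.

*Step 3: the oracle.* Since the points are shattered, ERM follows the majority at each point where there is no tie. At time $t(s_1)$, ties have vanishing probability, and $x_0$ is mislabeled with probability exponentially small in $N$. By (EC.9) and (EC.10),
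$$\mathbb E_1V_{\rm OR}\ge N(\gamma-o(1)).$$
Also $\mathbb E_0V_{\rm OR}\ge0$.

*Step 4: an arbitrary algorithm.* Extend the sample sequence indefinitely. Let $\mathcal H_t$ be generated by the first $t$ samples and the algorithm's random seed, and let $\mathcal H_\infty$ contain everything, including $\theta$. By Jensen's inequality,
$$\Gamma_t=\frac1k\sum_{i=1}^k\big(\mathbb E_j[\theta_i\mid\mathcal H_t]\big)_+,\qquad t\in\{0,1,\dots,\infty\},$$
is a nonnegative submartingale with a last element.

The posterior is a product over $i$, and the prior is symmetric. So $\mathbb E_j[\theta_i\mid\mathcal H_t]$ is nonnegative when $S_i(t)>0$ and nonpositive otherwise. Hence $\Gamma_t=\mathbb E_j[Z_t\mid\mathcal H_t]$, and (EC.10) holds with $\Gamma$ in place of $Z$.

Write $s=\tau/N$, so that $0\le s\delta\le1$. Any deployed $f$ has $\mathbb E_j[Z(f)\mid\mathcal H_\tau]\le\Gamma_\tau$. By (EC.9), the conditional value of switching is at most $N\{\Gamma_\tau-v-(c-\delta v)s\}$.

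To control the random time, put $h=k^{-1/4}$, $\bar\theta=2\int|\theta|\psi_0$, and $I=\lceil2\bar\theta/(ch)\rceil$. Let $s^+$ be the smallest element of the grid $\mathcal S=\{0,h,\dots,Ih,\infty\}$ that is at least $s$. Then $t(s^+)\ge\tau$ is a stopping time. Optional sampling gives
$$\mathbb E_j[\Gamma_\tau\,\mathbb I\{\text{switch}\}]\le\mathbb E_j[\Gamma_{t(s^+)}\,\mathbb I\{\text{switch}\}].$$

For $r\in\mathcal S$, write $m_j(r)=\mathbb E_j\Gamma_{t(r)}$. We have
$$\Gamma_{t(s^+)}\le m_j(s^+)+\sum_{r\in\mathcal S}|\Gamma_{t(r)}-m_j(r)|.$$
The sum has expectation at most $C(I+2)k^{-1/2}+o(1)\le Ck^{-1/4}+o(1)$. Furthermore, uniformly in $s$,
$$m_j(s^+)-(c-\delta v)s\le v_j+ch+o(1).$$
For $s\le Ih$, this follows from (EC.10) on the finite grid. For $s>Ih$, the left side is at most $\bar\theta-cIh/2\le0$.

Let $A$ be the event that the algorithm discards by time $\sigma N$. Discarding later costs at least $c\sigma N$. Collecting these bounds,
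$$\frac{\mathbb E_jV_{\rm ALG}}N\le(v_j-v)\,\mathbb P_j(\text{switch})-c\sigma\,\mathbb P_j(\text{discard},A^c)+Ck^{-1/4}+o(1).$$
Now use $v_0-v=-\gamma$, $v_1-v=\gamma\ge c\sigma$, and Step 3. Adding the two prior-averaged regrets yields
$$\frac2N\sup_PR(P)\ge c\sigma\{\mathbb P_0(A^c)+\mathbb P_1(A)\}-Ck^{-1/4}-o(1).\tag{EC.11}$$

*Step 5: the priors are indistinguishable at time $t(\sigma)$.* Use $\theta=0$ as the reference law for the first $t(\sigma)$ samples. Let $n_i^\pm$ count the labels $\pm1$ at $x_i$, and put $n_i=n_i^++n_i^-$ and $S_i=n_i^+-n_i^-$. The likelihood ratio of mixture $j$ is
$$\prod_{i=1}^k\int(1+\delta\theta)^{n_i^+}(1-\delta\theta)^{n_i^-}\,\psi_j(\theta)\,d\theta,$$
with $\theta$ clipped inside the two powers.

Under the reference law, the pairs $(\delta S_i,\delta^2n_i)$ converge jointly to $(\xi_i,\sigma)$, where the $\xi_i$ are independent $\mathcal N(0,\sigma)$. Pass to an almost surely convergent representation. The product of the two powers tends to $e^{\theta\xi_i-\sigma\theta^2/2}$. It is bounded by the maximum likelihood ratio, which is at most $e^{S_i^2/n_i}$.

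By dominated convergence, the two mixture likelihood ratios converge jointly to those for observing $\theta_i+\mathcal N(0,1/\sigma)$, $i=1,\dots,k$. All these ratios have mean one. By Scheffé's lemma, the total variation distance between the mixtures converges as well.

For one coordinate of the limit experiment, the difference $\phi$ of the two densities has Fourier transform
$$\hat\phi(\omega)=\tfrac12\{\hat\psi_0(\omega-\Omega)+\hat\psi_0(\omega+\Omega)\}\,e^{-\omega^2/(2\sigma)}.$$
This vanishes unless $\Omega/2\le|\omega|\le2\Omega$. Cauchy–Schwarz and Plancherel's identity give
$$\|\phi\|_1\le C(\|\hat\phi\|_2+\|\hat\phi'\|_2)\le C(1+\Omega/\sigma)\,e^{-\Omega^2/(8\sigma)}\le Cd^{-4}\log d.$$
Summing over the $k$ coordinates, the limiting total variation distance is at most $1/4$ for large $d$.

The event $A$ depends only on these samples and the seed. So $\mathbb P_0(A^c)+\mathbb P_1(A)\ge1/2$ for large $T$. Finally, $\sigma\asymp\log\log d/\log d$ dominates $k^{-1/4}$ for large $d$, and (EC.11) gives $\sup_PR(P)\ge c\sigma N/8$. All error terms are uniform over algorithms, which completes the proof. ∎

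## EC.2 Supplement for Section 4

### EC.2.1 Proofs for Section 4.1

**Proof of Lemma 1.** We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). Let $\mathcal A$ be a family of events with growth function $\Pi$, and let $P_t$ be the empirical measure. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$$|P(A)-P_t(A)|\le2\sqrt{\max\{P(A),P_t(A)\}\,\frac{\log\Pi(2t)+\log(8/\delta)}t}.$$

Apply this to the events $A_{ff'}=\{\ell_f>\ell_{f'}\}$ with $\delta=e^{-3\lambda}$. Sauer's lemma gives $\Pi(2t)\le(2eT/d)^{2d}$, so the numerator is at most $9\lambda$. Consequently $|\sqrt{P(A)}-\sqrt{P_t(A)}|\le u$ for all these events, where $u=u_t$.

We have $g(f)-g(f')=2\{P(A_{ff'})-P(A_{f'f})\}$ and $D(f,f')=P(A_{ff'})+P(A_{f'f})$. Therefore, for all pairs,
$$|\hat g_t(f)-\hat g_t(f')-g(f)+g(f')|\le6u\sqrt{\min\{D,\hat D_t\}}+4u^2,\qquad\sqrt{\hat D_t}\le\sqrt D+\sqrt2\,u.\tag{EC.12}$$
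Write $\hat\varepsilon=\varepsilon(\hat f_t)$. Taking $f'=\hat f_t$ and the supremum over $f$ gives $\hat\varepsilon\le U_t$.

For the second inequality, (1) and Young's inequality, with $1/(1-\beta/2)=2\alpha$, give
$$12u\sqrt{D(f,\hat f_t)}\le\tfrac12\{\varepsilon(f)+\hat\varepsilon\}+C_Bu^{2\alpha}.\tag{EC.13}$$
Since $\hat f_t$ maximizes $\hat g_t$, (EC.12) and (EC.13) imply
$$\hat\varepsilon-\varepsilon(f)\le\tfrac14\{\varepsilon(f)+\hat\varepsilon\}+C_Bu^{2\alpha}+4u^2.$$
Letting $\varepsilon(f)\to0$ yields $\hat\varepsilon\le C_B(u^{2\alpha}+u^2)$. Using (EC.12) and (EC.13) again,
$$U_t\le\sup_f\Big\{\hat\varepsilon-\varepsilon(f)+12u\sqrt{D(f,\hat f_t)}\Big\}+17u^2\le\tfrac32\hat\varepsilon+C_Bu^{2\alpha}+17u^2.$$
This proves the lemma. ∎

**Proof of Proposition 2.** *Part 1.* There are at most $T/d$ epochs. So the conclusion of Lemma 1 holds at all of them on an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le(T/d)e^{-3\lambda}\le d/T$. Since $\tau_1+T\varepsilon(\hat f)\le3T$, the complement contributes at most $3d\le3L_\alpha$.

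On $\mathcal G\cap\{\tau_1<M\}$, the stopping criterion gives $T\varepsilon(\hat f)\le\tau_1$. By (EC.1),
$$\mathbb E[\tau_1+T\varepsilon(\hat f)]\le2M+T\,\mathbb E\varepsilon(\hat f_M)+3d\le CM.$$
This settles $\alpha=1/2$.

For $\alpha>1/2$, we have $T(\lambda/L_\alpha)^\alpha=L_\alpha\ge\lambda$. So there is $m=C_BL_\alpha\ge d$ such that, on $\mathcal G$, every epoch $t\ge m$ has $TU_t\le t$. If $2m<M$, some epoch lies in $[m,2m]$, and $\tau_1+T\varepsilon(\hat f)\le4m$ on $\mathcal G$. If $2m\ge M$, the bound $CM$ suffices.

*Part 2.* Condition on step 1. The subsequent samples are still independent with law $P$. Put $x=|\mu|$. Since $\tau_2\le K\le T^{2/3}$, we may assume $x>0$. By Hoeffding's inequality, a one-sided deviation of $\hat\mu_k$ by $y$ has probability at most $e^{-ky^2/8}$. All sums below run over powers of two $k\le K$.

A wrong decision at $k$ requires a deviation of at least $x+b_k$. Hence
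$$\mathbb P(\text{wrong})\le\sum_k(k/K)^{3/2}e^{-kx^2/8}\le\frac C{K^{3/2}x^3}\le\frac C{Tx^3}.$$
It follows that $Tx\,\mathbb P(\text{wrong})\le\min\{Tx,Cx^{-2}\}\le CH(x)$.

Let $k_0=48x^{-2}\log(e+Kx^2)$. For $k\ge k_0$, we have $b_k\le x/2$, so $\mathbb P(\tau_2>k)\le e^{-kx^2/32}$. Thus
$$\mathbb E\tau_2=1+\sum_kk\,\mathbb P(\tau_2>k)\le1+2k_0+Cx^{-2}.$$
Since $Kx^2\le(Tx^3)^{2/3}$ and $\tau_2\le T^{2/3}$, we obtain $\mathbb E\tau_2\le1+CH(x)$. ∎

### EC.2.2 Proofs for Section 4.2

**Proof of Lemma 2.** Let $p_i^\pm=P(X=i,Y=\pm1)$, $p_i=p_i^++p_i^-$, and $\mu_i=p_i^+-p_i^-$. Cells with $\mu_i=0$ do not affect $g$, and we omit them from all sums. Let $S_i(t)$ be the label sum in cell $i$. Up to an additive constant, $G(t)=\sum_i\mu_i\,\mathbb E\operatorname{sgn}S_i(t)$, where $\operatorname{sgn}0=0$.

One more sample changes $\mathbb E\operatorname{sgn}S_i$ by
$$\mu_i\,\mathbb P(S_i=0)+p_i^+\,\mathbb P(S_i=-1)-p_i^-\,\mathbb P(S_i=1).$$
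Reflecting all labels in the cell shows that the last two terms cancel. Therefore
$$G(t+1)-G(t)=\sum_i\mu_i^2\,\mathbb P(S_i(t)=0)\ge0.\tag{EC.14}$$

Let $I_i$ indicate that $\hat f_t(i)\ne\operatorname{sgn}\mu_i$. Then $\varepsilon(\hat f_t)=2\sum_i|\mu_i|I_i$, and (EC.2) gives $\mathbb EI_i\le e^{-t\mu_i^2/(2p_i)}$. Hence
$$g^*-G(t)\le2\sum_i\sqrt{p_i/t}\le2\sqrt{d/t}.$$

Given the cell counts, the $I_i$ are independent. The conditional mean of $I_i$ is a nonincreasing function of the count in cell $i$, by (EC.14) applied to a single cell. Nonincreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan 1983). Thus
$$\operatorname{Var}g(\hat f_t)\le4\sum_i\mu_i^2e^{-t\mu_i^2/(2p_i)}\le\frac8{et}\le\frac3t.$$

Finally, $\mathbb P(S_i(t)=0)$ is the constant term of $(1-p_i+p_i^+z+p_i^-z^{-1})^t$. Rescaling $z$ shows that it equals $\pi^{-1}\int_0^\pi y_i(\omega)^t\,d\omega$, where
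$$y_i(\omega)=1-p_i+2\sqrt{p_i^+p_i^-}\cos\omega.$$
(The formula is immediate if $p_i^+p_i^-=0$.) Since $\mu_i\ne0$, we have $\sup_\omega|y_i(\omega)|<1$. Summing (EC.14) from $t$ to infinity gives
$$g^*-G(t)=\sum_i\frac{\mu_i^2}\pi\int_0^\pi\frac{y_i(\omega)^t}{1-y_i(\omega)}\,d\omega.$$
Take $t=(k+1)h$ and $z=y_i(\omega)^h$. For even $h$, we have $z\in[0,1]$, and the weight $\mu_i^2y_i^h/(1-y_i)$ is nonnegative. This defines $\nu$. ∎

**Proof of Proposition 3.** The definitions give $T\sqrt d\le M^{3/2}$ and $M/h\le J^2$, so
$$T/\sqrt h\le MJ/\sqrt d.\tag{EC.15}$$
The pilot has length $(J+2)h\le CM\log J/J$. The whole procedure uses at most $CM$ samples, which fits in the horizon when $T/d$ is large.

*The grid contains a nearly optimal time.* Suppose $V_{\rm OR}>0$, with optimal time $t^*$. Then $g^*\ge c$, and Lemma 2 gives
$$(T-t^*)g^*\ge(T-M)G(M)\ge Tg^*-4M.$$
So $t^*\le4M/c$. Since $G$ is nondecreasing, rounding $t^*$ up to the next $t_k$ loses at most $2h$. Algorithm 2 considers this $k$.

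*Bias of the forecast.* The identity $\mathbb E\cos(\Sigma_k\varphi)=\cos^k\varphi$ says that $z^k=\mathbb E\,\mathsf T_{|\Sigma_k|}(z)$. Since $|\mathsf T_j|\le1$ on $[0,1]$, Hoeffding's inequality and the choice of $h$ give
$$|z^k-Q_k(z)|\le2\,\mathbb P(|\Sigma_k|>J)\le4e^{-cJ^2h/(8M)}\le4J^{-2}$$
for $z\in[0,1]$ and $k\le4M/(ch)$.

Also $\sum_jq_{kj}=Q_k(1)=1$ and $\mathbb E\hat G_j=G(t_j)$. The measure in Lemma 2 has mass $g^*-G(h)\le2\sqrt{d/h}$. By (EC.15),
$$T\,|\mathbb E\tilde G_k-G(t_k)|=T\,\Big|\int(z^k-Q_k(z))\,\nu(dz)\Big|\le\frac{8M}J.$$

*Noise of the forecast.* Lemma 2 and the independence of the validation samples give $\operatorname{Var}\hat G_j\le3/h+4/h$. The recursion $\mathsf T_{j+1}=2z\mathsf T_j-\mathsf T_{j-1}$ gives $\sum_j|q_{kj}|\le3^J$. Therefore
$$T\,\mathbb E\max_k|\tilde G_k-\mathbb E\tilde G_k|\le T\,3^J\sqrt{\frac{7(J+1)}h}\le MJ\,3^J\sqrt{\frac{7(J+1)}d}\le\frac{CM}J,$$
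where the last step uses $3^J\le9d^{0.28}$.

*Value.* Assign the nominal value $(T-t_k)G(t_k)-\bar cT$ to option $k$, and the value $0$ to discarding. The best nominal value is at least $V_{\rm OR}-2h$. The selected option falls short of it by at most $2T\max_k|\tilde G_k-G(t_k)|$.

The final training sample is independent of the pilot. So, given the pilot, the algorithm's expected value is at least the selected nominal value minus $2(J+2)h$. Altogether,
$$R(P)\le2h+2(J+2)h+\frac{CM}J\le CM\,\frac{\log J}J\le C\,d^{1/3}T^{2/3}\,\frac{\log\log d}{\log d}.$$
This completes the proof. ∎
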